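\documentclass[]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\title{Sharp Thresholds for Random Reshuffling under a Strong Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let a smooth convex function $f$ be the average of $N$ differentiable functions satisfying $\|f_i'\|\le B\|f'\|$. \citet{schmidt2013fast} showed that, for every $B$, sampling the $f_i$ with replacement and taking small constant steps gives the convergence rates of gradient descent. We show that this remains true for sampling without replacement if and only if $B\le 1.5958\dots$, the root of $(B-1)\ln\frac{2B}{B-1}=1$. Above this value, there is a single strongly convex problem on which every constant step size almost surely fails. A second explicit threshold, depending on the condition number, decides whether the step size and the rate can be independent of $N$.
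\end{abstract}

\section{Sampling With vs. Without Replacement}

Our problem is to minimize a finite sum of differentiable functions,
\[
\min_{x\in\mathbb{R}^P} f(x):=\frac1N\sum_{i=1}^N f_i(x).
\]
The average $f$ is convex, has a minimizer $x^*$, and has an $L$-Lipschitz gradient $f'$. When it is also $\mu$-strongly convex, we write $\kappa=L/\mu$. The only further restriction on the individual functions is the \emph{strong growth condition}
\begin{equation}
\label{eq:growth}
\max_i\|f_i'(x)\|\le B\|f'(x)\|\qquad\text{for all }x.
\end{equation}
We take $B>1$, since $B=1$ forces all the gradients to agree.

The methods we compare share the constant-step iteration
\[
x_{k+1}=x_k-\alpha f_{i_k}'(x_k).
\]
The \emph{stochastic gradient} method draws the $i_k$ independently and uniformly. For any $B$, \citet{schmidt2013fast} showed that the step size $\alpha=1/(LB^2)$ then gives an expected error of $O(1/k)$, and that under strong convexity
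\begin{equation}
\label{eq:sgd}
\mathbb{E}[f(x_k)]-f(x^*)\le\Big(1-\frac{\mu}{LB^2}\Big)^k[f(x_0)-f(x^*)].
\end{equation}
They also obtain a linear rate for every $\alpha<2/(LB^2)$.

Implementations usually sample without replacement instead. In \emph{random reshuffling}, the iterations are grouped into passes of length $N$, and each pass follows a new uniformly random permutation. This note asks whether the conclusions above survive that change, with no added assumption. The answer depends on the numerical value of $B$, and we determine the critical values exactly.

\section{Two Critical Growth Constants}
\label{sec:results}

For $B>1$ and $\kappa\ge1$, define
\[
\Delta(B,\kappa)=1-(B-1)\ln\frac{2^\kappa B}{B-1}.
\]
As $B$ increases, this function decreases strictly from $1$ to $-\infty$, so it has a unique zero $B_\kappa$. The zeros decrease with $\kappa$. For example,
\[
B_1=1.5958\dots,\qquad B_2\approx1.37,\qquad B_{10}\approx1.11 .
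\]
We prove the following statements about random reshuffling.
\begin{enumerate}
\item If $B<B_\kappa$, a step size independent of $N$ gives the rate~\eqref{eq:sgd}, up to a factor $\Delta(B,\kappa)^2/4$ in the exponent (Section~\ref{sec:fast}).
\item If $B\le B_1$, all sufficiently small step sizes give a linear rate for strongly convex $f$, and an $O(1/k)$ rate for convex $f$ with a bounded set of minimizers (Section~\ref{sec:slow}). For $B<B_1$, a step size of order $1/(NL)$ is small enough.
\item If $B>B_\kappa$, the meaning of ``sufficiently small'' cannot be relaxed beyond order $1/(NL)$ (Section~\ref{sec:large}).
\item If $B>B_1$ and $N$ is large, there is one strongly convex problem on which no constant step size gives convergence (Section~\ref{sec:fail}).
\end{enumerate}
Thus a constant-factor reduction of the error takes on the order of $\kappa$ \emph{iterations} below $B_\kappa$, takes on the order of $\kappa$ \emph{passes} of small steps between $B_\kappa$ and $B_1$, and cannot be guaranteed above $B_1$. We do not settle whether an $N$-independent rate holds at the single value $B=B_\kappa$. Section~\ref{sec:general} extends the threshold $B_1$ to other sampling rules and to the mean-square growth condition of \citet{vaswani2019fast},
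\begin{equation}
\label{eq:ms}
\frac1N\sum_{i=1}^N\|f_i'(x)\|^2\le\rho\|f'(x)\|^2.
\end{equation}
For random reshuffling the critical value in that condition is $\rho=1+4/\pi^2$.

Condition~\eqref{eq:growth} comes from the work of \citet{solodov1998incremental} and \citet{tseng1998incremental} on the cyclic order. No critical value of $B$ appears there, because each $f_i'$ is assumed to be Lipschitz. The closest result for random reshuffling is that of \citet[Theorem~1]{fan2023fast}. They assume~\eqref{eq:ms}, the Polyak--\L{}ojasiewicz inequality with constant $\mu$, and $L_{\max}$-Lipschitz gradients $f_i'$. They show that each pass contracts the expected error by $1-\alpha\mu N/4$, provided that
\[
\alpha\le\min\Big\{\frac1{2NL_{\max}},\ \frac{1}{2\sqrt2L_{\max}\sqrt{N\rho}}\Big\}.
\]
Under~\eqref{eq:growth}, $L_{\max}$ can be arbitrarily larger than $L$, or infinite. For strongly convex problems, our results remove $L_{\max}$ from this guarantee below $B_1$, also remove $N$ below $B_\kappa$, and show that neither range can be enlarged. Individual smoothness is likewise assumed by \citet{mishchenko2020random} and in the recent analyses of \citet{li2026centered} and \citet{liu2026random}.

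Among negative results, \citet{desa2020random} gives problems on which reshuffling is slower than sampling with replacement, and \citet{kim2025incremental} show that non-convex terms can make the error of the cyclic order exponentially large. Our examples store the sampled indices in the iterate. This idea has been used for other purposes in learning theory~\citep{abbe2021power,schliserman2025dimension}. Our upper bounds follow the descent argument of \citet{schmidt2013fast} and, as in \citet{shamir2016without}, measure the bias by comparing the used and unused terms.

\section{Bias Properties}

Fix a point with $f'(x)\neq0$ and put $a_i=\langle f_i'(x),f'(x)\rangle/\|f'(x)\|^2$. By~\eqref{eq:growth}, the vector $a$ lies in the convex set
\[
A=\Big\{a\in\mathbb{R}^N:\ \sum_i a_i=N,\ \ \max_i|a_i|\le B\Big\}.
\]
Any $t$ of its entries sum to at most $Bt$. The average of the other $N-t$ entries is therefore at least
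\[
\psi_t:=\psi(t/N),\qquad\text{where}\quad\psi(\tau)=\max\Big\{-B,\ \frac{1-B\tau}{1-\tau}\Big\}.
\]
Let $\mathbb{E}_k$ denote expectation given $i_0,\dots,i_{k-1}$, and let $t=k\bmod N$. Since $i_k$ is uniform on the $N-t$ unused indices,
\begin{equation}
\label{eq:bias}
\mathbb{E}_k[\langle f_{i_k}'(x_k),f'(x_k)\rangle]\ge\psi_t\|f'(x_k)\|^2.
\end{equation}
This also holds trivially when $f'(x_k)=0$.

The function $\psi$ is non-increasing. It starts at $1$, changes sign at $1/B$, and reaches $-B$ at $(B+1)/(2B)$. Before that point it equals $B-(B-1)/(1-\tau)$, and integration gives
\[
\int_0^{1/B}\psi=1-(B-1)\ln\frac{B}{B-1},\qquad\int_{1/B}^1\psi=-(B-1)\ln2.
\]
Consequently,
\begin{equation}
\label{eq:integral}
\int_0^1\min\{\psi,\kappa\psi\}=\Delta(B,\kappa).
\end{equation}
The average $D=\frac1N\sum_{t=0}^{N-1}\psi_t$ is a left Riemann sum for $\psi$, so
\begin{equation}
\label{eq:D}
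\Delta(B,1)<D\le\Delta(B,1)+\frac{B+1}{N}.
\end{equation}

Our examples rely on the fact that~\eqref{eq:bias} can be attained. Let $g$ be a vector, and suppose that the vector $d$ satisfies
\begin{equation}
\label{eq:feasible}
d=\psi_tg,\qquad\text{or}\qquad\psi_t<0\ \text{ and }\ \|d\|\le|\psi_t|\,\|g\|.
\end{equation}
Assign $d$ to the $N-t$ unused indices and, if $t\ge1$, assign $(Ng-(N-t)d)/t$ to the used ones. These $N$ vectors have average $g$. Their norms are at most $B\|g\|$, because $|\psi_t|\le B$ and
\begin{equation}
\label{eq:used}
1\le\frac{N-(N-t)\psi_t}{t}\le B.
\end{equation}

\section{Progress in One Iteration and in One Pass}
\label{sec:progress}

Lipschitz continuity of $f'$ and~\eqref{eq:growth} give
\begin{equation}
\label{eq:taylor}
\big|f(x_{k+1})-f(x_k)+\alpha\langle f_{i_k}'(x_k),f'(x_k)\rangle\big|\le\frac{\alpha^2LB^2}{2}\|f'(x_k)\|^2.
\end{equation}
Together with~\eqref{eq:bias}, this bounds the progress in one iteration:
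\begin{equation}
\label{eq:step}
\mathbb{E}_k[f(x_{k+1})]\le f(x_k)-\alpha\Big(\psi_t-\frac{\alpha LB^2}{2}\Big)\|f'(x_k)\|^2.
\end{equation}

Late in a pass this bound allows the objective to increase. We now show that a whole pass still makes progress if
\begin{equation}
\label{eq:small}
D>0\qquad\text{and}\qquad0<\alpha\le\frac{D}{8NLB^2}.
\end{equation}
Put $\theta=\alpha LBN$, so that $\theta\le D/(8B)\le1/8$. Write $\delta_j=f(x_{jN})-f(x^*)$ and $G_j=\|f'(x_{jN})\|^2$. One iteration multiplies $\|f'\|$ by a factor between $1-\alpha LB$ and $1+\alpha LB$. Hence, for every order of the indices,
\begin{equation}
\label{eq:frozen}
\big|\,\|f'(x_{jN+t})\|^2-G_j\big|\le3\theta G_j\qquad(0\le t\le N).
\end{equation}
Summing~\eqref{eq:step} over the pass and using $|\psi_t|\le B$, we obtain
\begin{equation}
\label{eq:pass}
\begin{aligned}
\mathbb{E}_{jN}[\delta_{j+1}]&\le\delta_j-\alpha N\Big(D-3\theta B-\frac{\theta B}{2N}(1+3\theta)\Big)G_j\\
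&\le\delta_j-\alpha N(D-4\theta B)G_j\ \le\ \delta_j-\frac{\alpha ND}{2}G_j.
\end{aligned}
\end{equation}

\section{Linear Convergence Independent of $N$ for $B<B_\kappa$}
\label{sec:fast}

Suppose that $f$ is strongly convex and $\Delta=\Delta(B,\kappa)>0$. We show that every $\alpha\le\Delta/(4LB^2)$ gives a linear rate in the number of iterations.

Let $\epsilon=\alpha LB^2/2\le\Delta/8$ and $\phi=\min\{\psi-\epsilon,\kappa(\psi-\epsilon)\}$. Recall that
\[
2\mu[f(x)-f(x^*)]\le\|f'(x)\|^2\le2L[f(x)-f(x^*)].
\]
In~\eqref{eq:step}, use the left inequality when $\psi_t\ge\epsilon$ and the right one otherwise. This yields
\[
\mathbb{E}_k[f(x_{k+1})]-f(x^*)\le e^{-2\alpha\mu\phi(t/N)}[f(x_k)-f(x^*)].
\]
The set $\{\psi<\epsilon\}$ has length $(B-1)/(B-\epsilon)\le2(B-1)$, and $\Delta>0$ implies $\kappa(B-1)<1/\ln2$. So by~\eqref{eq:integral},
\[
\int_0^1\phi\ \ge\ \Delta-\epsilon\big(1+2\kappa(B-1)\big)\ \ge\ \Delta-4\epsilon\ \ge\ \frac\Delta2.
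\]
Because $\phi$ is non-increasing, the average of $\phi(t/N)$ over any initial part of a pass is at least this integral. Multiplying the factors, we get for all $k$ and $N$
\[
\mathbb{E}[f(x_k)]-f(x^*)\le e^{-\alpha\mu\Delta k}[f(x_0)-f(x^*)].
\]
With $\alpha=\Delta/(4LB^2)$ the factor is $\exp\big(-\frac{\Delta^2}{4}\frac{\mu}{LB^2}k\big)$, to be compared with~\eqref{eq:sgd}.

\section{Linear and $O(1/k)$ Convergence for $B\le B_1$}
\label{sec:slow}

If $B\le B_1$, then~\eqref{eq:D} gives $D>0$ for every $N$. If $B<B_1$, it also bounds $D$ away from zero uniformly in $N$. Take any step size satisfying~\eqref{eq:small}. For strongly convex $f$, substituting $G_j\ge2\mu\delta_j$ in~\eqref{eq:pass} gives
\[
\mathbb{E}[f(x_{jN})]-f(x^*)\le(1-\alpha\mu ND)^j[f(x_0)-f(x^*)].
\]

Now let $f$ be convex with a bounded set of minimizers, and assume $\delta_0>0$. The radius $R=\max\{\|x-x^*\|:f(x)\le f(x_0)\}$ is then finite. The iterates can leave this level set, so we first bound the second moment of the error. By~\eqref{eq:taylor} and~\eqref{eq:frozen},
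\[
|\delta_{j+1}-\delta_j|\le\alpha NB(1+\theta/2)(1+3\theta)G_j\le\tfrac32\alpha NBG_j.
\]
Combining this with~\eqref{eq:pass} and $G_j\le2L\delta_j$, we have
\[
\mathbb{E}_{jN}[\delta_{j+1}^2]\le\delta_j^2-\alpha N\delta_jG_j\big(D-\tfrac92\alpha NLB^2\big)\le\delta_j^2.
\]
Convexity gives $\|x_{jN}-x^*\|\le R\max\{1,\delta_j/\delta_0\}$, and therefore $\mathbb{E}[\|x_{jN}-x^*\|^2]\le2R^2$. It also gives $\delta_j\le\sqrt{G_j}\,\|x_{jN}-x^*\|$, so $(\mathbb{E}[\delta_j])^2\le2R^2\,\mathbb{E}[G_j]$ by the Cauchy--Schwarz inequality. Thus~\eqref{eq:pass} implies
\[
\mathbb{E}[\delta_{j+1}]\le\mathbb{E}[\delta_j]-\frac{\alpha ND}{4R^2}(\mathbb{E}[\delta_j])^2.
\]
Each pass increases $1/\mathbb{E}[\delta_j]$ by at least $\alpha ND/(4R^2)$. After $k=jN$ iterations,
\[
\mathbb{E}[f(x_k)]-f(x^*)\le\frac{4R^2}{\alpha Dk}.
\]

\section{Divergence Beyond Step Size $O(1/N)$ for $B>B_\kappa$}
\label{sec:large}

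Let $B>B_\kappa$. We show that there is a constant $C=C(B,\kappa)$ with the following property. Whenever
\[
\frac{C}{NL}\le\alpha\le\frac1{CL},
\]
there is a problem on $\mathbb{R}^2$ with constants $L,\mu,B$, and a starting point, for which every sequence of permutations gives geometric divergence. Its terms are infinitely differentiable and have bounded Hessians.

Rescale so that $L=1$. Let $f$ be the quadratic form with curvature $\mu$ along the first axis $e_1$ and curvature $1$ along the second axis $e_2$. We first plan a path that descends along $e_1$ and climbs along $e_2$, and then build terms that follow it.

\paragraph{The path.}
Fix $b\in(B_\kappa,B)$, and in this section compute $\psi$ with $b$ in place of $B$. Choose $\tau_1\in(1/b,1)$ such that
\[
\gamma:=-\mu\int_0^{\tau_1}\psi-\int_{\tau_1}^1\psi>0.
\]
This is possible because $\gamma\to-\mu\Delta(b,\kappa)>0$ as $\tau_1\to1/b$. Put $t_1=\lceil\tau_1N\rceil$ and $M=\lceil2/(\alpha\mu|\psi(\tau_1)|)\rceil$. The numbers $\alpha$, $1/N$ and $M/N$ are all $O(1/C)$, so $t_1+2M<N$ for large $C$.

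Starting from $z_0=e_1$, define $z_1,\dots,z_N$ in four stages.
\begin{enumerate}
\item For $t<t_1$, set $z_{t+1}=z_t-\alpha\psi_tf'(z_t)$. This ends at a point $re_1$.
\item Move from $re_1$ to $re_2$ along a line segment in $M$ equal steps.
\item For $t_1+M\le t<N-M$, again set $z_{t+1}=z_t-\alpha\psi_tf'(z_t)$. This ends at a point $\lambda e_2$.
\item Move from $\lambda e_2$ to $z_N=\lambda e_1$ in $M$ equal steps.
\end{enumerate}
In the second stage $\|f'(z_t)\|\ge\mu r/\sqrt2$, and the steps have length $\sqrt2r/M\le\alpha|\psi_t|\,\|f'(z_t)\|$. The same holds in the fourth stage with $\lambda$ in place of $r$. Hence $d=(z_t-z_{t+1})/\alpha$ and $g=f'(z_t)$ satisfy~\eqref{eq:feasible} for every $t$. Moreover,
\[
\ln\lambda=\sum_{t<t_1}\ln(1-\alpha\mu\psi_t)+\sum_{t=t_1+M}^{N-M-1}\ln(1-\alpha\psi_t)=\alpha N\big(\gamma+O(1/C)\big),
\]
so $\lambda>1$ for large $C$.

\paragraph{The terms.}
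A \emph{word} $w$ is a list of distinct indices. We write $|w|$ for its length and $wi$ for the word with $i$ appended. Set $z_\emptyset=z_0$, and set $z_w=z_N$ when $|w|=N$. For the remaining words choose $z_w$ close to $z_{|w|}$, subject to two conditions:
\begin{itemize}
\item the points of the one-letter words have average $z_1$;
\item the points $\lambda^jz_w$, for $j\in\mathbb{Z}$ and $|w|<N$, are all distinct.
\end{itemize}
A generic small perturbation satisfying the first condition also satisfies the second.

For $|w|<N$ and $i\notin w$, let $g_i^w=(z_w-z_{wi})/\alpha$. For $i\in w$, let $g_i^w$ be the common vector that makes $\frac1N\sum_ig_i^w=f'(z_w)$. For the empty word this identity follows from the first condition and $\psi_0=1$. Without the perturbation,~\eqref{eq:feasible} would give $\|g_i^w\|\le b\|f'(z_w)\|$. So for a small perturbation we have $\|g_i^w\|<B\|f'(z_w)\|$.

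Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near zero, vanishes beyond $\epsilon$, and satisfies $|s\chi'(s)|\le\epsilon$. Such a function exists for every $\epsilon>0$ because $\int_0^\epsilon ds/s=\infty$. Define
\[
h_i(x)=\sum_{|w|<N}\langle g_i^w-f'(z_w),x-z_w\rangle\,\chi(\|x-z_w\|),\qquad
f_i(x)=f(x)+\sum_{j\ge0}\lambda^{2j}h_i(\lambda^{-j}x).
\]
The $h_i$ sum to zero, so the $f_i$ have average $f$. For small $\epsilon$, the balls of radius $\epsilon$ about the $z_w$ and their scaled copies are disjoint, so the Hessians are bounded. In the ball about $z_w$,
\[
f_i'(x)=(1-\chi)f'(z_w)+\chi g_i^w+O(\epsilon),
\]
which gives~\eqref{eq:growth} there when $\epsilon$ is small. The condition holds in the scaled balls by homogeneity, and $f_i'=f'$ elsewhere.

Finally, $f_i'(\lambda^jz_w)=\lambda^jg_i^w$, so an unused index $i$ moves $\lambda^jz_w$ to $\lambda^jz_{wi}$. From $x_0=e_1$, every sequence of permutations therefore gives
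\[
x_{jN}=\lambda^jx_0.
\]

\section{Failure of Every Step Size for $B>B_1$}
\label{sec:fail}

The previous example depends on the step size and uses a particular starting point. Above $B_1$ we can remove both restrictions. Assume that $N\ge3$ and $D<0$. By~\eqref{eq:D}, this holds for all large $N$ when $B>B_1$. For $N=3$ it holds when $B>11/5$. Put $\bar\alpha=|D|/(2B^2)$.

We construct continuously differentiable functions $f_1,\dots,f_N$ on $\mathbb{R}$, with average $x^2/2$ and satisfying~\eqref{eq:growth}, for which random reshuffling has
\begin{equation}
\label{eq:fail}
\Pr\Big(\inf_k|x_k|>0\Big)=1\qquad\text{for every }\alpha\in(0,\bar\alpha]\text{ and every }x_0\ne0.
\end{equation}

We take $f_i(0)=0$ and $f_i'(x)=a_i(\ln|x|)\,x$, for a smooth map $a:\mathbb{R}\to A$. Any such map gives continuous derivatives, the required average, and~\eqref{eq:growth}. Since $\bar\alpha B\le1/2$, an iteration with index $i$ acts on $u=\ln|x|$ by
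\[
T_i^\alpha(u)=u+\ln(1-\alpha a_i(u)),
\]
and it moves $u$ by less than $1$. We first build a periodic map $a$ that traps the iterates for step sizes near a given $\beta\in(0,\bar\alpha]$. We then place infinitely many such traps on the way to the minimizer.

\paragraph{A pass with no net progress.}
The inequality $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$ gives
\[
\sum_{t=0}^{N-1}\ln(1-\beta\psi_t)\ge\beta N(|D|-\beta B^2)>0.
\]
If $\psi$ is computed with $1$ in place of $B$, then $\psi\equiv1$ and the sum is negative. By continuity the sum vanishes for some intermediate constant $b\in(1,B)$. We use this $b$ in $\psi$ for the rest of the construction of the trap.

For a word $w$ of length $t<N$, let $v^w$ have entries $\psi_t$ for $i\notin w$ and $(N-(N-t)\psi_t)/t$ for $i\in w$. Its entries sum to $N$ and lie in $[-b,b]$. By~\eqref{eq:used}, those with $i\in w$ lie in $[1,b]$.

\paragraph{Recording the used indices.}
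Let $\ell>0$ be a small period. Below, the constants in $O(\ell)$ depend only on $N$, $B$ and $\beta$. Since $b<B$, a vector with sum $N$ and entries within $O(\ell)$ of $[-b,b]$ lies in $A$ once $\ell$ is small.

We choose numbers $u_w$, with $u_w=0$ for $|w|\in\{0,N\}$, and vectors $a^w=v^w+O(\ell)$ in $A$, such that for $|w|<N$:
\begin{enumerate}
\item[(i)] $u_w+\ln(1-\beta a_i^w)=u_{wi}$ for all $i\notin w$;
\item[(ii)] if $w$ has first letter $j$, then $u_w+\ln(1-\beta a_j^w)\in u_{(j)}+\ell\mathbb{Z}$, where $(j)$ is the one-letter word;
\item[(iii)] the numbers $u_w$ are distinct modulo $\ell$.
\end{enumerate}
Proceed by increasing length. If $|w|\le N-2$, first change entry $j$ of $v^w$ by $O(\ell)$ to obtain (ii), skipping this step for the empty word. Then change the unused entries by $O(\ell)$ to restore the sum, and let (i) define the $u_{wi}$. There are at least two unused entries. With their sum fixed, each $u_{wi}$ and each difference of two of them is a non-constant analytic function of these entries, so a generic choice preserves (iii).

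If $|w|=N-1$, then $u_w=\sum_{t<N-1}\ln(1-\beta\psi_t)+O(\ell)$. By the choice of $b$, an $O(\ell)$ change in the one unused entry gives (i) with $u_{wi}=0$. An $O(\ell)$ change in entry $j$ gives (ii), and a third entry restores the sum.

\paragraph{An entrance at every point.}
Call index $i$ an \emph{entrance} at $u$ if $T_i^\beta(u)\in u_{(i)}+\ell\mathbb{Z}$. We extend the values $a(u_w)=a^w$ to a smooth $\ell$-periodic map $a:\mathbb{R}\to A$ such that:
\begin{enumerate}
\item[(iv)] every $u\in\mathbb{R}$ has an entrance;
\item[(v)] if $|w|=N-1$ and $i\notin w$, then $T_i^\beta\equiv0$ near $u_w$.
\end{enumerate}
On an interval of length at most $2\ell$, we can hold $T_i^\beta$ constant by varying $a_i$ smoothly by $O(\ell)$. We can do this for two indices at once and use a third to maintain the sum. By (iii), the points $u_w$ cut the circle $\mathbb{R}/\ell\mathbb{Z}$ into arcs. We use three kinds of local maps.
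\begin{itemize}
\item The \emph{node map} near $u_w$ takes the value $a^w$ at $u_w$ and holds $T_j^\beta$ constant. Here $j$ is the first letter of $w$, or $j=1$ for the empty word. By (ii), or by (i) for the empty word, $j$ is an entrance. If $|w|=N-1$, this map also enforces (v).
\item The \emph{arc map} on each arc has all entries $1+O(\ell)$, chosen so that both $1$ and $2$ are entrances throughout the arc.
\item The \emph{link map} between a node and an adjacent arc takes entry $j$ from the node map and one entry $j'\in\{1,2\}\setminus\{j\}$ from the arc map. Its other $N-2$ entries are equal and make the sum $N$. They are within $O(\ell)$ of $[2-b,1]\subset[-b,b]$, so this map also takes values in $A$.
\end{itemize}
Along each arc, join these maps in the order node, link, arc, link, node. Use a smooth partition of unity in which only consecutive maps overlap and only the node map is active near a node. The result takes values in $A$ by convexity. Consecutive maps agree in an entry that is an entrance for both, so (iv) holds everywhere.

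\paragraph{Nearby step sizes.}
Choose closed intervals $I_w$ centered at $u_w$, with radii in $(0,1]$, by decreasing length of $w$. For $|w|=N-1$, take $I_w$ inside the neighborhood in (v). For shorter words, use (i) and continuity to ensure that $T_i^\beta(I_w)$ lies in the interior of $I_{wi}$ for all $i\notin w$. Set $I_w=I_\emptyset$ when $|w|=N$. By (v), the last step of a pass also lands in the interior of its target.

By compactness and (iv), there is a relatively open neighborhood $J$ of $\beta$ in $(0,\bar\alpha]$ such that, for all $\alpha\in J$,
\begin{align}
&T_i^\alpha(I_w+n\ell)\subset I_{wi}+n\ell&&\text{for all }|w|<N,\ i\notin w,\ n\in\mathbb{Z},\label{eq:trap}\\
&T_i^\alpha(u)\in I_{(i)}+\ell\mathbb{Z}&&\text{for every }u\text{ and some }i=i(u).\label{eq:enter}
\end{align}
Suppose that a pass starts at $u$. With probability $1/N$ its first index is $i(u)$, and by~\eqref{eq:enter} the iterate lands in some $I_{(i)}+n\ell$. From then on,~\eqref{eq:trap} keeps it in $I_w+n\ell$, with the same $n$, where $w$ lists the indices used in the current pass. Every $I_w$ lies in $[-N,N]$, so the iterate stays within $2N+1\le3N$ of $u$ forever.

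\paragraph{All step sizes.}
Countably many of the neighborhoods $J$ cover $(0,\bar\alpha]$. List the corresponding traps in a sequence in which each occurs infinitely often. Choose closed intervals $W_1>W_2>\cdots$ of length $7N$, separated by gaps of length greater than $2$. Let $a$ agree on $W_n$ with the $n$th periodic map. Within distance $1$ of $W_n$, interpolate smoothly by convex combinations to $(1,\dots,1)$, and use that value elsewhere. This defines the problem.

Fix $\alpha\in(0,\bar\alpha]$ and $x_0\ne0$. Call the central closed subinterval of $W_n$ of length $N$ its \emph{middle}. A pass moves $u$ by less than $N$. Hence if $\inf_k|x_k|=0$, then a pass starts in the middle of every $W_n$ lying below $\ln|x_0|$, and the first such visits occur in order.

Infinitely many of these intervals carry a trap with $\alpha\in J$. At the first visit to the middle of each, the conditional probability of remaining in $W_n$ forever is at least $1/N$. So the probability that $\inf_k|x_k|=0$ is at most $(1-1/N)^m$ for every $m$. This proves~\eqref{eq:fail}.

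To exclude larger step sizes too, introduce a second variable $y$ and add $y^2/\bar\alpha$ to every term. This preserves~\eqref{eq:growth} and strong convexity. For $\alpha\ge\bar\alpha$, the sequence $|y_k|$ is non-decreasing. On this one problem, from any starting point off the coordinate axes, \emph{every} constant step size almost surely fails to converge to the minimizer. Sampling with replacement still satisfies~\eqref{eq:sgd}.

The terms can be made to fall only just short of having Lipschitz gradients. The part of $f_i'-f'$ contributed by the $n$th trap has a Lipschitz bound $K_n$ that does not depend on the location of $W_n$. Place that trap, with its transition zones, within $|x|\le e^{-K_n}$. Its H\"older constant with exponent $\eta<1$ is then at most $K_n^\eta(2(B+1)e^{-K_n})^{1-\eta}$, which is bounded in $n$. The supports are disjoint, so $f_i'-f'$ is H\"older continuous with every exponent below one.

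\section{Other Sampling Rules and Growth Conditions}
\label{sec:general}

Finally, let $N\ge2$ and suppose that the indices are drawn in independent blocks of length $m$, from any fixed distribution on $\{1,\dots,N\}^m$. Let $p_t\in\mathbb{R}^N$ be the conditional distribution of the next index, given the first $t$ indices of the block. Under~\eqref{eq:growth}, keep the set $A$. Under~\eqref{eq:ms} with $\rho>1$, replace it by $\{a:\sum_ia_i=N,\ \sum_ia_i^2\le\rho N\}$. We show that the worst-case behavior for small steps is decided by the sign of
\[
D=\frac1m\sum_{t=0}^{m-1}\mathbb{E}\Big[\min_{a\in A}\langle p_t,a\rangle\Big].
\]

Suppose that $D>0$. Then~\eqref{eq:bias} holds with the random coefficient $\psi_t=\min_{a\in A}\langle p_t,a\rangle$, which lies in $[-B,1]$. In the mean-square case we take $B=\sqrt{\rho N}$, for which~\eqref{eq:growth} holds. Since~\eqref{eq:frozen} is valid for every sequence of indices, the arguments of Sections~\ref{sec:progress} and~\ref{sec:slow} apply with $m$ as the pass length. They give both the linear and the $O(1/k)$ rate.

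Suppose that $D<0$. For each small $\alpha$ we construct infinitely differentiable terms, with average $x^2/2$, for which the iterates from $x_0=1$ diverge with probability at least $0.99$. For each block prefix, choose a vector $a$ in the relative interior of $A$ that nearly attains the minimum in $D$. Let $S_k$ be the sum of the corresponding numbers $\ln(1-\alpha a_i)$ over the first $k$ sampled indices. For small $\alpha$, its increments over blocks are independent, identically distributed and bounded, with positive mean. By the strong law of large numbers, there are $c,K>0$ such that $S_k\ge2ck-K$ for all $k$ with probability at least $0.99$.

Consider the tree of finite histories that obey this bound at every step. Assign iterates to its nodes by increasing depth, using $x\mapsto(1-\alpha a_i)x$. At each node, perturb $a$ generically within $A$ so that all assigned points are distinct and each logarithm changes by at most $c$. The points at depth $k$ are at least $e^{ck-K}$, so the assigned points have no accumulation point. Using disjoint bumps, extend the vectors at these points to a smooth map $a:\mathbb{R}\to A$ that equals $(1,\dots,1)$ outside the bumps. The terms with $f_i'(x)=a_i(x)x$ have the required properties.

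This criterion has three immediate consequences.
\begin{itemize}
\item For the cyclic order under~\eqref{eq:growth}, we have $D=\max\{-B,N-(N-1)B\}$. The critical constant is $N/(N-1)$. It tends to $1$, whereas that of random reshuffling tends to $B_1$.
\item Suppose that some $p_t$ is non-uniform with positive probability. Giving its most likely index the value $2-B$, its least likely index the value $B$, and all others the value $1$ shows that $D\to-\infty$ as $B\to\infty$. So independent uniform sampling is the only block rule for which the guarantee of \citet{schmidt2013fast} holds for every $B$.
\item For random reshuffling under~\eqref{eq:ms}, the Cauchy--Schwarz inequality and its equality case give
\[
D=1-\frac{\sqrt{\rho-1}}{N}\sum_{t=0}^{N-1}\sqrt{\frac{t}{N-t}}.
\]
The average of the square roots is less than $\int_0^1\sqrt{\tau/(1-\tau)}\,d\tau=\pi/2$ and converges to it. Hence a small-step guarantee that does not involve the smoothness of the individual terms holds for all $N$ if and only if
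\[
\rho\le1+\frac4{\pi^2}.
\]
\end{itemize}

\begin{thebibliography}{13}

\bibitem[Abbe et~al.(2021)]{abbe2021power}
E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro.
On the power of differentiable learning versus PAC and SQ learning.
\emph{NeurIPS}, 2021.

\bibitem[De~Sa(2020)]{desa2020random}
C.~De~Sa.
Random reshuffling is not always better.
\emph{NeurIPS}, 2020.

\bibitem[Fan et~al.(2023)]{fan2023fast}
C.~Fan, C.~Thrampoulidis, and M.~Schmidt.
Fast convergence of random reshuffling under over-parameterization and the Polyak--\L{}ojasiewicz condition.
arXiv:2304.00459, 2023.

\bibitem[Kim et~al.(2025)]{kim2025incremental}
Y.~Kim, J.~Cha, and C.~Yun.
Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems.
\emph{ICML}, 2025.

\bibitem[Li(2026)]{li2026centered}
J.~Li.
Centered permutation prefixes for SGD with random reshuffling: Sharp rates, H\"older geometry, and composite proximal extensions.
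arXiv:2609.04578, 2026.

\bibitem[Liu(2026)]{liu2026random}
Z.~Liu.
Random reshuffling dominates stochastic gradient descent.
arXiv:2606.32005, 2026.

\bibitem[Mishchenko et~al.(2020)]{mishchenko2020random}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik.
Random reshuffling: Simple analysis with vast improvements.
\emph{NeurIPS}, 2020.

\bibitem[Schliserman et~al.(2025)]{schliserman2025dimension}
M.~Schliserman, U.~Sherman, and T.~Koren.
The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization.
\emph{ALT}, 2025.

\bibitem[Schmidt and Le~Roux(2013)]{schmidt2013fast}
M.~Schmidt and N.~Le~Roux.
Fast convergence of stochastic gradient descent under a strong growth condition.
arXiv:1308.6370, 2013.

\bibitem[Shamir(2016)]{shamir2016without}
O.~Shamir.
Without-replacement sampling for stochastic gradient methods.
\emph{NeurIPS}, 2016.

\bibitem[Solodov(1998)]{solodov1998incremental}
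M.~V. Solodov.
Incremental gradient algorithms with stepsizes bounded away from zero.
\emph{Computational Optimization and Applications}, 11(1):23--35, 1998.

\bibitem[Tseng(1998)]{tseng1998incremental}
P.~Tseng.
An incremental gradient(-projection) method with momentum term and adaptive stepsize rule.
\emph{SIAM Journal on Optimization}, 8(2):506--531, 1998.

\bibitem[Vaswani et~al.(2019)]{vaswani2019fast}
S.~Vaswani, F.~Bach, and M.~Schmidt.
Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron.
\emph{AISTATS}, 2019.

\end{thebibliography}

\end{document}
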